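\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\numberwithin{equation}{section}
\def\d{\,\mathrm{d}}
\def\O{\mathcal{O}}
\def\G{\mathfrak{G}}
\def\Re{\operatorname{Re}}
\def\sgn{\operatorname{sgn}}

\begin{document}

\title{Time optimal control for the heat equation with strongly repulsive inverse-square potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least time in which a pointwise bounded control, acting everywhere outside a ball $B_a$ centered at the pole, steers the heat equation with the potential $\mu/|x|^2$ to zero, in the limit $\mu\to-\infty$. One sphere, of radius $0.8506\ldots a$, governs the answer. If the initial state is smooth near this sphere and does not vanish identically on it, the optimal time is asymptotic to $0.5583\ldots a^2|\mu|^{-1/2}$. We compute the next two terms, of orders $|\mu|^{-1}\log|\mu|$ and $|\mu|^{-1}$, with explicit constants. If the initial state vanishes near the sphere, the leading constant drops strictly. For smooth states that are a positive constant on the sphere, we also identify the limiting bang-bang control in a boundary layer of the control region. The proofs combine explicit Bessel solutions, a Gaussian weighted estimate, and an extremal problem of Szeg\H{o} type.
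\end{abstract}

\section{Introduction and the main results}

Let $\Omega\subset\mathbb R^n$ ($n\geq3$) be a bounded domain with $C^2$ boundary that contains the origin, and let $\omega\subset\Omega$ be open and non-empty. We consider the controlled equation
\begin{equation}\label{eq}
\begin{cases}
\partial_tu-\Delta u-\frac{\mu}{|x|^2}u=\chi_\omega f,&\text{in }\Omega\times\mathbb R^+,\\
u=0,&\text{on }\partial\Omega\times\mathbb R^+,\\
u(\cdot,0)=u_0,&\text{in }\Omega,
\end{cases}
\end{equation}
where $u_0\in L^2(\Omega)$ is real-valued and $\mu\leq\mu^*\triangleq(n-2)^2/4$. We write $A$ for the Friedrichs realization of $-\Delta-\mu|x|^{-2}$, and we measure the strength of the potential by
$$\nu\triangleq\sqrt{\mu^*-\mu}.$$

Null controllability of \eqref{eq} was proved in \cite{VZ} for control regions surrounding the pole, and in \cite{E} for all open regions. In one dimension, upper and lower bounds for the cost of boundary controls in terms of the time and of $\mu$ were obtained in \cite{MV,BHV}. The constants in their exponents are not identified. For a Grushin equation with a fixed inverse-square potential, the minimal control time was computed in \cite{V}.

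We refer to \cite{WWXZ} for the general theory of time optimal controls, and to \cite{AEWZ} for the bang-bang property under pointwise constraints. Given $M>0$, the problem for \eqref{eq} reads
$$(TP)^M:\quad T^*\triangleq\inf\big\{T>0:\ u(\cdot,T)=0\text{ for some }f\text{ with }\|f\|_{L^\infty}\leq M\big\}.$$
Lu, Wu and Zhang \cite{LWZ} proved that, for each $\mu\leq\mu^*$, it has a unique optimal control $f^*$, and that $|f^*|=M$ a.e.\ in $\omega\times(0,T^*)$. Their argument uses only a part of $\omega$ at positive distance from the pole. It gives no information on the value of $T^*$ or on the sign of $f^*$.

We ask how much time is lost by keeping away from the pole when the potential is strongly repulsive. For $\omega=\Omega$, one has $T^*=O(\nu^{-2}\log\nu)$: it suffices to wait for a time $C\nu^{-2}\log\nu$ and then apply $f=-\nu^2e^{-tA}u_0$ during a time $\nu^{-2}$. We treat the largest control region at distance $a$ from the pole,
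\begin{equation}\label{geom}
\omega=\Omega\setminus\overline{B_a},\qquad\text{where }\overline{B_a}\subset\Omega.
\end{equation}
Let $\alpha_*$ be the positive root of $2\alpha\tanh\alpha=1$, and set
$$r_*\triangleq\sinh\alpha_*=0.8506\ldots,\qquad\kappa\triangleq\alpha_*r_*^2=0.5583\ldots,\qquad\Sigma\triangleq\{|x|=r_*a\},$$
$$C_*\triangleq\frac{4\sqrt\pi\,\kappa^2}{\sqrt{\cosh2\alpha_*}}\exp\Big(\frac5{2\pi}\int_0^{\pi/2}\log\Big(\cos\lambda+\sqrt{\cos^2\lambda+r_*^{-4}\sin^2\lambda}\Big)\d\lambda\Big)\approx3.0.$$

\begin{Theorem}\label{main}
Assume \eqref{geom}, fix $M>0$ and $u_0\in L^2(\Omega)$, and let $\mu\to-\infty$.

\emph{(i)} If $u_0$ is $C^\infty$ near $\Sigma$ and does not vanish identically on $\Sigma$, then
\begin{equation}\label{expansion}
T^*=\frac{\kappa a^2}{\nu}+\frac{r_*^2a^2}{\nu^2}\log\Big(\frac{C_*\,r_*^{n/2-1}\max_\Sigma|u_0|}{Ma^2}\,\nu^{3/2}\Big)+o(\nu^{-2}).
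\end{equation}

\emph{(ii)} For every $u_0$, $T^*\leq\kappa a^2/\nu+O(\nu^{-2}\log\nu)$.

\emph{(iii)} If $u_0$ vanishes near $\Sigma$, then $\limsup\nu T^*<\kappa a^2$.
\end{Theorem}

To this precision, the optimal time in (i) does not depend on $\Omega$, and it depends on $u_0$ only through $\max_\Sigma|u_0|$. Shrinking $\omega$ can only increase $T^*$. Hence, for such data, \eqref{expansion} is the sharp lower bound among all control regions that avoid $B_a$.

The second result describes the sign of the optimal control. Put
$$\Theta_\nu(z)\triangleq\nu\int_1^z\frac{\sqrt{\lambda^2-1}}{\lambda}\d\lambda-\frac\pi4,\qquad z>1.$$
This is the Debye phase of the Bessel function $J_\nu(\nu z)$.

\begin{Theorem}\label{profile}
Assume \eqref{geom}, and let $u_0\in L^2(\Omega)$ be $C^\infty$ near $\Sigma$ and equal to a positive constant on $\Sigma$. There is a continuous function $\phi$ on $(0,\frac12)$, independent of $n,\Omega,a,M,u_0$, with the following property. In the variables $x=a(1+\xi/\nu)\hat x$, $t=a^2s/\nu$,
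$$f^*(x,T^*-t)+M\sgn\cos\Big(\Theta_\nu\Big(\frac{a|x|}{2\nu t}\Big)+\phi(s)\Big)\longrightarrow0\quad\text{as }\mu\to-\infty,$$
in $L^1_{\rm loc}$ with respect to $(\xi,s,\hat x)\in(0,\infty)\times(0,\frac12)\times\mathbb S^{n-1}$.
\end{Theorem}

The function $\phi$ is the argument of the outer function $g_*$ in Lemma~\ref{szego}. Thus, in the layer, the control follows the sign of $J_\nu(a|x|/2t)$ up to a slowly varying phase shift, where $t$ is the remaining time.

The closest sharp results that we know concern two other limits, both for one-dimensional boundary controls. For the vanishing viscosity problem of Coron and Guerrero \cite{CG}, bounds with variable coefficients were given in \cite{LL}, and the exact uniform control times at constant speed were found in \cite{KL}. For fast controls of the heat equation, the exponent of Dard\'e and Ervedoza \cite{DE} was shown to be optimal by Lissy; see \cite{G} for an account and a refinement. These results identify a threshold time or an exponential rate. The last term in \eqref{expansion} requires more, namely the limit of the minimal $L^\infty$ norm of the control, including its constant prefactor.

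Our test solutions are heat kernels with an imaginary source point, an idea that appears for the Laplacian in \cite{FZ}. The Gaussian weight and the frequency splitting in Lemma~\ref{weighted} are adapted from \cite{DE}. The new steps are an exact formula for a null control, its reduction to a Szeg\H{o} extremal problem on the boundary layer, and the observation that the higher harmonics of a square wave can be added at no cost.

Throughout, $\nu$ is large. The letters $C,N$ denote large constants and $\gamma$ a small positive constant. They may change from line to line, and do not depend on $\nu$ or on the solution of the uncontrolled equation. The scaling $(x,t,M)\mapsto(x/a,t/a^2,a^2M)$ allows us to take $a=1$ from now on.

Section~\ref{sec2} establishes an observability inequality near the time $\kappa/\nu$. Section~\ref{sec3} proves Theorems~\ref{main} and~\ref{profile}. Section~\ref{sec4} contains concluding remarks, and two auxiliary lemmas are proved in the Appendix.

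\section{Observability inequality at the critical time}\label{sec2}

Let $\varphi(t)=e^{-tA}\varphi_0$ with $\varphi_0\in L^2(\Omega)$, and write
$$\O_T=\O_T(\varphi)\triangleq\int_0^T\!\!\int_\omega|\varphi|\d x\d t,\qquad S\triangleq\nu T.$$
Since $\mu<0$ and $\Omega$ is bounded, we have
\begin{equation}\label{basic}
A\geq\gamma\nu^2,\qquad|e^{-tA}v|\leq e^{t\Delta}|v|,
\end{equation}
where $e^{t\Delta}$ is the heat semigroup of $\mathbb R^n$. The second inequality also holds for the realization of $A$ on $\mathbb R^n$.

\begin{Theorem}\label{obs}
\emph{(a)} If $T\geq\kappa/\nu$, then $\|\varphi(T)\|_{L^2(\Omega)}\leq C\nu^N\O_T$.

\emph{(b)} For each neighborhood $\Sigma'$ of $\Sigma$ there are $\delta,\gamma>0$ such that
$$\|\varphi(T)\|_{L^2(\Omega\setminus\Sigma')}\leq Ce^{-\gamma\nu}\O_T\qquad\text{whenever }|S-\kappa|\leq\delta.$$
\end{Theorem}

The section has four parts. Subsection~\ref{s21} introduces explicit solutions, Subsection~\ref{s22} proves a weighted estimate, Subsection~\ref{s23} constructs a null control, and Subsection~\ref{s24} proves the theorem.

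\subsection{Explicit solutions}\label{s21}

We use the following facts from \cite{W} and \cite[\S10.19]{DLMF}. One has $|J_\nu|\leq1$, $2J_\nu'=J_{\nu-1}-J_{\nu+1}$ and $\int_0^\infty J_\nu(x)^2x^{-1}\d x=1/(2\nu)$. Both $J_\nu$ and $J_\nu'$ are positive on $(0,\nu]$. Set $I(z)=\int_z^1\lambda^{-1}\sqrt{1-\lambda^2}\d\lambda$ for $0<z\leq1$, and $I(z)=0$ for $z\geq1$. Debye's formulas give
\begin{equation}\label{debye}
J_{\nu'}(\nu z)=\begin{cases}
(2\pi\nu)^{-1/2}(1-z^2)^{-1/4}e^{-\nu I(z)}(1+o(1)),&0<z<1,\\
(2/\pi\nu)^{1/2}(z^2-1)^{-1/4}(\cos\Theta_\nu(z)+o(1)),&z>1,
\end{cases}
\end{equation}
locally uniformly in $z$ and uniformly for $\nu\leq\nu'\leq\nu+\nu^{-1/3}$. The derivatives of $J_{\nu'}$ obey the formulas obtained by differentiating only the exponential or the cosine. The next lemma is proved in the Appendix.

\begin{Lemma}\label{bessel}
\emph{(i)} For $0<x\leq\nu$, $\sqrt{\nu^2-x^2}\leq xJ_\nu'(x)/J_\nu(x)\leq\nu$. For $z>0$, $|J_\nu(\nu z)|\leq e^{-\nu I(z)}$.

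\emph{(ii)} For $l=1,2,3$, we have $|J_\nu^{(l)}|\leq C\nu^{-1/2}$ on $(0,\infty)$, and
$$\lim_{\delta\to0^+}\limsup_{\nu\to\infty}\sup_{0<x\leq(1+\delta)\nu}\sqrt\nu\,|J_\nu^{(l)}(x)|=0.$$
\end{Lemma}

Let $Y$ run through a real orthonormal basis of spherical harmonics, and let $k$ be the degree of $Y$. The components of a function $v$ are
$$v_Y(r)=r^{n/2-1}\int_{\mathbb S^{n-1}}v(r\hat x)Y(\hat x)\d\hat x\in L^2(r\d r).$$
We use $\langle\cdot,\cdot\rangle$ for the scalar products of both $L^2(\mathrm dx)$ and $L^2(r\d r)$. On the $Y$-component, $A$ acts as
$$H=-\partial_r^2-r^{-1}\partial_r+\nu_k^2r^{-2},\qquad\nu_k^2=\nu^2+k(k+n-2).$$
Writing $J=J_{\nu_k}$, we define
$$\Phi(\rho,r,t)\triangleq\frac1{2t}e^{\frac{\rho^2-r^2}{4t}}J\Big(\frac{\rho r}{2t}\Big),\qquad V(\rho,r,t)\triangleq\Phi(r,\rho,t).$$
Bessel's equation gives
\begin{equation}\label{eqs}
\partial_t\Phi=-H_r\Phi=H_\rho\Phi,\qquad\partial_tV=H_rV=-H_\rho V.
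\end{equation}
By Weber's second exponential integral \cite[\S13.31]{W}, for $0<t<T$,
\begin{equation}\label{weber}
\int_0^\infty\Phi(\rho,r',T)V(\rho,r,t)\rho\d\rho=\frac{e^{-\frac{r^2+r'^2}{4(T-t)}}}{2(T-t)}I_{\nu_k}\Big(\frac{rr'}{2(T-t)}\Big).
\end{equation}
Here $I_{\nu_k}$ is the modified Bessel function. The right-hand side is the kernel of $e^{-(T-t)H}$ on the half-line.

For $k=0$, the exponential size of $\Phi(1,r,T)$ is $e^{\nu\Psi(r,S)}$, where
$$\Psi(r,S)\triangleq\frac{1-r^2}{4S}-I\Big(\frac r{2S}\Big).$$
This function is concave in $r^2$. Let $S\in[0.52,0.6]$ and write $2S=\sinh\alpha\cosh\alpha$. Then $\Psi(\cdot,S)$ has its unique maximum at $r=\sinh\alpha<1$, and the maximum $\psi(S)$ satisfies
\begin{equation}\label{psi}
\psi(S)=\tfrac12\coth\alpha-\alpha,\qquad\psi'(S)=-\sinh^{-2}\alpha.
\end{equation}
In particular $\psi(\kappa)=0$, and $\Psi(r,\kappa)<0$ for all $r\neq r_*$.

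\subsection{A weighted estimate}\label{s22}

Until the end of Section~\ref{sec3}, estimates are stated for $S\in[0.52,0.6]$ unless another range is given. Fix a smooth function $\chi_0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set
$$\chi(r)=\chi_0(\nu(r-1)),\qquad R=1+\frac3\nu,\qquad E_t(r)=e^{\frac{r^2-R^2}{4t}},$$
and let $\Gamma$ be the layer $1+1/\nu\leq|x|\leq1+2/\nu$. We have
\begin{equation}\label{small}
E_t\leq e^{-1/(2\nu t)}\ \text{ on }\operatorname{supp}\chi,\qquad\frac{R^2}{2T}\leq0.97\,\nu.
\end{equation}

\begin{Lemma}\label{weighted}
For $0<t\leq T$, $\|E_t\chi\varphi(t)\|_{L^2}\leq C\nu^N\O_T$. Moreover, for each $\delta>0$,
\begin{equation}\label{w2}
\big\|e^{-(1-|x|^2)_+/4t}\varphi(t)\big\|_{L^2(\Omega)}\leq C_\delta\nu^N\O_T,\qquad\delta/\nu\leq t\leq T.
\end{equation}
\end{Lemma}

\begin{proof}
Extended by zero outside $\Omega$, $|\varphi|$ is a subsolution of the heat equation away from the pole. The mean value inequality on cylinders of radius $t/2$ gives
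\begin{equation}\label{local}
|\varphi(x,t)|\leq Ct^{-n-2}\O_T,\qquad|x|\geq1+\tfrac1{2\nu},\quad0<t\leq T.
\end{equation}
The potential is at most $\nu^2\leq t^{-2}$ in $\omega$, so interior estimates give $|\nabla\varphi|\leq Ct^{-n-3}\O_T$ on $\Gamma$. The function $F=(\partial_t+A)(\chi\varphi)=[A,\chi]\varphi$ is supported in $\Gamma$. By \eqref{small},
$$Q\triangleq\int_0^T\|E_tF(t)\|_{L^2}\d t\leq C\nu^N\O_T.$$

Let $z_Y(\rho,t)=\langle\chi\varphi_Y(t),V(\rho,\cdot,t)\rangle$. By \eqref{eqs}, $\partial_tz_Y=\langle F_Y,V(\rho,\cdot,t)\rangle$. Observe that
$$E_t(\rho)V(\rho,r,t)=\frac1{2t}J\Big(\frac{\rho r}{2t}\Big)E_t(r),$$
and that $(2t)^{-1}J(\rho r/2t)$ is the kernel of a unitary Hankel transform. Thus, in the norm of $\bigoplus_YL^2(\rho\d\rho)$,
$$\|E_tz(t)\|=\|E_t\chi\varphi(t)\|_{L^2},\qquad\|E_t\partial_tz(t)\|=\|E_tF(t)\|_{L^2}.$$

For $\rho>R$, we have $z_Y(\rho,0^+)=0$ and $E_t(\rho)$ decreases in $t$, so we integrate from $0$ to $t$. For $\rho<R$, $E_t(\rho)$ increases in $t$, so we integrate from $t$ to $T$. Minkowski's inequality yields
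$$\|E_t\chi\varphi(t)\|_{L^2}\leq Q+\|\mathbf 1_{\rho<R}E_Tz(T)\|.$$
By \eqref{small} and Lemma~\ref{bessel}(i), the Hankel kernel at time $T$ is at most $C\nu e^{-\gamma\nu}$ on $(0,R)^2$, uniformly in $k$. The last term is therefore at most $\frac12\|E_T\chi\varphi(T)\|_{L^2}$. Taking first $t=T$ and then any $t$, we obtain $\|E_t\chi\varphi(t)\|_{L^2}\leq2Q$. Together with \eqref{local}, this gives \eqref{w2}.
\end{proof}

\subsection{An explicit null control}\label{s23}

Let $v\in L^2$ be supported in $\overline{B}_{1-\delta_v}$, where $0\leq\delta_v<1$, and have finitely many non-zero components. For each $Y$, define
$$m(\rho,t)=\langle v_Y,\Phi(\rho,\cdot,t)\rangle,\qquad\overline m_Y=\langle|v_Y|,\Phi(R,\cdot,T)\rangle,$$
$$L_Y(r,t)=\int_0^Rm(\rho,T)V(\rho,r,t)\rho\d\rho.$$

\begin{Lemma}\label{repr}
We have
\begin{equation}\label{rep}
\langle v,\varphi(T)\rangle=\sum_Y\int_0^T\langle\varphi_Y,[H,\chi]L_Y\rangle\d t+\mathcal R,
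\end{equation}
with $|\mathcal R|\leq C\nu^N\big(e^{-\gamma\nu\delta_v^2}\|v\|_{L^2}+e^{-\gamma\nu}\sum_Y\overline m_Y\big)\O_T$. Moreover,
\begin{equation}\label{conv}
L_Y(r,t)=\frac R\nu\int_0^\infty\Big(m_1(\theta)V-m_0(\theta)\frac{\partial_\rho V}{\nu}\Big)\Big(R,r,t+\frac\theta{\nu^2}\Big)\d\theta,
\end{equation}
where the functions $m_i(\theta)\triangleq\nu^{-i}\partial_\rho^im(R,T+\theta/\nu^2)$, $i=0,1$, satisfy
\begin{equation}\label{decay}
|m_i(\theta)|\leq C\,\frac{\nu_k}\nu\,\overline m_Y(1+\theta)^{-3}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $U_Y(t)=e^{-(T-t)H}v_Y-L_Y(t)$. It solves $\partial_tU_Y=HU_Y$. By \eqref{weber},
$$U_Y(r,t)=\int_R^\infty m(\rho,T)V(\rho,r,t)\rho\d\rho.$$
As $|m(\rho,T)|e^{-\rho^2/4T}$ is bounded in $\rho$, $\chi U_Y\to0$ uniformly when $t\to0$. We integrate the identity
\begin{equation}\label{pair}
\frac{\mathrm d}{\mathrm dt}\langle\varphi_Y,\chi U_Y\rangle=-\langle\varphi_Y,[H,\chi]U_Y\rangle
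\end{equation}
and sum over $Y$. This gives \eqref{rep} with
$$\mathcal R=\sum_Y\langle\varphi_Y(T),\chi L_Y(T)\rangle-\int_0^T\langle\varphi,[A,\chi]U^0\rangle\d t,$$
where $U^0(t)$ is the free evolution of $v$ on $\mathbb R^n$ during the time $T-t$.

The layer $\Gamma$ is at distance at least $\delta_v+1/\nu$ from $\operatorname{supp}v$. The Gaussian bound in \eqref{basic} and interior estimates at the scale $1/\nu$ give
$$|[A,\chi]U^0|\leq C\nu^Ne^{-\gamma\nu\delta_v^2}\|v\|_{L^2}.$$
Next, $J$ increases on $(0,\nu]$, so $|m(\rho,T)|\leq E_T(\rho)\overline m_Y$ for $\rho\leq R$. By \eqref{small} and Lemma~\ref{bessel}(i), it follows that
$$|L_Y(r,T)|\leq C\nu e^{-\gamma\nu}\overline m_YE_T(r),\qquad r\leq R.$$
Lemma~\ref{weighted} now gives the bound for $\mathcal R$.

For $r\leq1$ and $t\geq T$, Lemma~\ref{bessel}(i) and \eqref{small} imply, at $\rho=R$,
$$t\,\partial_t\log\Phi\leq-\nu/5,\qquad0\leq\partial_\rho\log\Phi\leq C\nu_k.$$
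Since $(1+\theta/\nu)^{-\nu/5}\leq C(1+\theta)^{-3}$, we get \eqref{decay}. Finally, \eqref{eqs} and Green's formula in $\rho$ give
$$\frac{\mathrm d}{\mathrm d\lambda}\int_0^Rm(\rho,T+\lambda)V(\rho,r,t+\lambda)\rho\d\rho=-R\,(V\partial_\rho m-m\,\partial_\rho V)\big|_{\rho=R}.$$
The integral on the left tends to $0$ as $\lambda\to\infty$. Integrating in $\lambda=\theta/\nu^2$ proves \eqref{conv}.
\end{proof}

\subsection{Proof of Theorem~\ref{obs}}\label{s24}

Let $\mathcal K\subset[0,1]$ be compact, and let $v$ be as above and supported in $\{|x|\in\mathcal K\}$. On $\Gamma$, the functions $\partial_r^l\partial_\rho^iV(R,r,t)$, $i,l\leq1$, are bounded by $C\nu^3$, uniformly in $t>0$ and $k$. By \eqref{conv} and \eqref{decay}, $|[H,\chi]L_Y|\leq C\nu^N\nu_k\overline m_Y$.

The function $I$ is non-increasing and $|zI'(z)|\leq1$. Hence, for $r\leq1$,
$$\nu_kI\Big(\frac{Rr}{2\nu_kT}\Big)\geq\nu I\Big(\frac r{2S}\Big)-C+(\nu_k-\nu)I(0.97).$$
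With Lemma~\ref{bessel}(i), this gives
$$\overline m_Y\leq C\nu\|v\|_{L^2}\exp\big(\nu\max_{\mathcal K}\Psi(\cdot,S)-\gamma(\nu_k-\nu)\big).$$
Both $\|Y\|_\infty$ and the number of harmonics of degree $k$ grow polynomially in $k$, and $\nu_k\geq k$. So $\sum_Y\nu_k\|Y\|_\infty e^{-\gamma(\nu_k-\nu)}\leq C\nu^N$. By \eqref{rep} and duality,
\begin{equation}\label{crude}
\|\varphi(T)\|_{L^2(\{|x|\in\mathcal K\})}\leq C\nu^N\big(1+e^{\nu\max_{\mathcal K}\Psi(\cdot,S)}\big)\O_T.
\end{equation}
Outside $B_1$ we use \eqref{w2}. Since $\psi(\kappa)=0$, this proves (a) for $T=\kappa/\nu$. For larger $T$, (a) follows by energy decay.

For (b), choose a small $\varepsilon>0$ such that $\Sigma'$ contains the $2\varepsilon$-neighborhood of $\Sigma$. Let $|S-\kappa|\leq\delta$ and $T'=T-\delta/\nu$. If $\delta$ is small, then $\Psi(r,\nu T')\leq0$ for all $r\leq1$ with $|r-r_*|\geq\varepsilon$, and $\psi(\nu T')\leq4\delta$. By \eqref{crude} and \eqref{w2}, $\varphi(T')=\varphi_1+\varphi_2$, where $\varphi_1$ is supported within distance $\varepsilon$ of $\Sigma$ and
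$$\|\varphi_1\|_{L^2}\leq C\nu^Ne^{4\delta\nu}\O_T,\qquad\|\varphi_2\|_{L^2}\leq C\nu^N\O_T.$$
We apply $e^{-\delta A/\nu}$ and use \eqref{basic}. The norm of $\varphi_2$ gains a factor $e^{-\gamma\delta\nu}$. Outside $\Sigma'$, the norm of $\varphi_1$ gains the Gaussian factor $e^{-\varepsilon^2\nu/4\delta}$. Taking $\delta<\varepsilon/5$ completes the proof.\qed

\section{Proofs of Theorems~\ref{main} and~\ref{profile}}\label{sec3}

The solution of \eqref{eq} satisfies
\begin{equation}\label{dual}
\langle u(T),\varphi_0\rangle=\langle u_0,\varphi(T)\rangle+\int_0^T\!\!\int_\omega f(x,T-t)\varphi(x,t)\d x\d t.
\end{equation}
By the Hahn--Banach theorem, $u_0$ can be steered to zero at time $T$ with $\|f\|_\infty\leq M$ if and only if
$$\mathcal N(T)\triangleq\sup_{\varphi\neq0}\frac{|\langle u_0,\varphi(T)\rangle|}{\O_T(\varphi)}\leq M.$$
In Subsections~\ref{s31}--\ref{s33}, $u_0$ is as in Theorem~\ref{main}(i), and
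\begin{equation}\label{window}
T=\frac\kappa\nu+\frac{r_*^2}{\nu^2}\Big(\frac32\log\nu+\tau\Big),\qquad Z_*(\hat x)\triangleq r_*^{n/2-1}u_0(r_*\hat x).
\end{equation}
All estimates are uniform for $\tau$ in bounded sets.

\begin{Proposition}\label{norm}
Under \eqref{window}, $\mathcal N(T)\to C_*e^{-\tau}\|Z_*\|_\infty$ as $\nu\to\infty$.
\end{Proposition}

Subsection~\ref{s31} describes the boundary layer. Subsections~\ref{s32} and~\ref{s33} prove the lower and upper bounds in Proposition~\ref{norm}. Subsection~\ref{s34} deduces the main theorems.

\subsection{The boundary layer}\label{s31}

Here we only consider degrees $k\leq\nu^{1/4}$, for which $\nu_k\leq\nu+\nu^{-1/3}$. Put
$$\sigma=\coth\alpha_*,\qquad\zeta_*=\sigma^2-1=r_*^{-2},\qquad D=\frac{r_*}{\sqrt{\cosh2\alpha_*}}.$$
By \eqref{psi}, $\nu^{3/2}e^{\nu\psi(S)}=e^{-\tau}+o(1)$. At $(r,S)=(r_*,\kappa)$, we have
$$\partial_r^2\Psi=-\frac{\cosh2\alpha_*}{r_*^3\cosh\alpha_*},\qquad\partial_S\Psi=-\zeta_*,\qquad\frac1{2S}+\sqrt{1-\frac{r^2}{4S^2}}=\sigma.$$
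The last quantity is the limit of $\nu^{-1}\partial_\rho\log\Phi$ at $\rho=1$. Let $v_Y\in C^1$ be supported in a fixed compact subset of $(0,1)$. Formula \eqref{debye} and Laplace's method give $\overline m_Y\leq C\nu^{-3/2}\|v_Y\|_\infty$ and, for $i=0,1$ and bounded $\eta,\theta$,
\begin{equation}\label{moment}
\nu^{\frac32-i}\partial_\rho^im\Big(1+\frac\eta\nu,T+\frac\theta{\nu^2}\Big)=\sigma^iDe^{-\tau+\sigma\eta-\zeta_*\theta}v_Y(r_*)+o(1)\|v_Y\|_{C^1}.
\end{equation}

We use the variables $\xi=\nu(r-1)$, $s=\nu t$ and $c=1/(2s)$. For $0<s<\frac12$, set
$$d=\sqrt{c^2-1},\qquad y=2cd,\qquad p=c+id=\sqrt{1+iy},\qquad\Theta=\Theta_\nu(c).$$
Then $\partial_t\Theta=-\nu^2y$. By \eqref{debye},
\begin{equation}\label{layer}
\nu^{-\frac12}V\Big(1+\frac\eta\nu,1+\frac\xi\nu,t+\frac\theta{\nu^2}\Big)=c\sqrt{\frac2{\pi d}}\,\Re\,e^{i\Theta+p\xi-\bar p\eta-iy\theta}+o(1).
\end{equation}
This holds locally uniformly in $s\in(0,\frac12)$ and in $\xi,\eta,\theta$, and it may be differentiated in the last three variables.

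The map $s\mapsto y$ is a bijection onto $(0,\infty)$. We extend $p=c+id=\sqrt{1+iy}$ to all real $y$, and define the even functions
$$w(y)=\frac{|d|^{1/2}}{c^2|p|^2},\qquad\Lambda(y)=w\,|p|\,|\sigma-p|\,e^{3(c-\sigma)},\qquad P(y)=\frac{\zeta_*}{\pi(\zeta_*^2+y^2)}.$$
A direct computation gives
\begin{equation}\label{jac}
d^{-1/2}\,|\mathrm ds|=\tfrac14w\,|\mathrm dy|.
\end{equation}
For a positive function $F$, write $\G(F)=\exp\int_{\mathbb R}P\log F\d y$, and set $B_*=\zeta_*\G(w)$. The following lemma is a form of Szeg\H{o}'s theorem. Its proof is in the Appendix.

\begin{Lemma}\label{szego}
\emph{(i)} $C_*=\sqrt{\pi/2}\,D/B_*$.

\emph{(ii)} Let $g_*$ be the outer function in $\{\Re\zeta>0\}$ that is positive on $\mathbb R^+$ and satisfies $|g_*(iy)|=4\pi B_*P/w$. Then $g_*$ is a limit in $L^1(w\d y)$ of finite sums
$$g(\zeta)=\sum_la_le^{-\theta_l\zeta},\qquad a_l\in\mathbb R,\quad\theta_l>0,\quad g(\zeta_*)=1.$$

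\emph{(iii)} For each $\varepsilon>0$ there is a function $q(\zeta)$, which is a real polynomial in $(1+\zeta)^{-1}$, such that $q(0)=0$, $q(\zeta_*)=1$ and $|q(iy)|\leq(1+\varepsilon)\Lambda(y)/B_*$ on $\mathbb R$.
\end{Lemma}

The next lemma shows that certain oscillating sources have a negligible effect on every solution.

\begin{Lemma}\label{harm}
Let $j\geq1$ be an integer, and let $b(\xi,s)$ be continuous with compact support in $(0,\infty)\times(0,\frac12)$. If $j=1$, assume that $\int b\,e^{-p\xi}\d\xi=0$ for all $s$. Then, uniformly in $\varphi$,
$$\int_0^T\!\!\int_\omega Z_*\,b\,e^{ij\Theta}\varphi\d x\d t=o(1)\,\O_T.$$
\end{Lemma}

\begin{proof}
By uniform approximation we may take $b$ smooth. When $j=1$, the moment condition is restored by subtracting a small smooth multiple of $e^{p\xi}$, localized in $\xi$.

Let $p_j=\sqrt{1+ijy}$. For an amplitude $B(\xi,s,\hat x)$,
$$\nu^{-2}(-\partial_t+A)(e^{ij\Theta}B)=e^{ij\Theta}\big(p_j^2-\partial_\xi^2+\nu^{-1}\mathcal D\big)B,$$
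$$\mathcal D=-\partial_s-\frac{n-1}r\partial_\xi+\nu(r^{-2}-1)-\frac{\mu^*+\Delta_{\mathbb S^{n-1}}}{\nu r^2}.$$
For $r$ in a fixed neighborhood of $1$, the coefficients of $\mathcal D$ and their derivatives in $\xi$ are $O(1+|\xi|)$. Choose cut-off functions $\beta_1(r),\beta_2(r)$ supported in a small such neighborhood, with $\beta_2=1$ near $1$ and $\beta_1=1$ on $\operatorname{supp}\beta_2$. Let $\mathcal G$ denote convolution in $\xi$ with $e^{-p_j|\xi|}/(2p_j)$, which inverts $p_j^2-\partial_\xi^2$. Define
$$B_0=\mathcal G(Z_*b),\qquad B_{l+1}=-\mathcal G(\beta_1\mathcal DB_l),\qquad W=\nu^{-2}\beta_2e^{ij\Theta}\sum_{l<l_0}\nu^{-l}B_l.$$
The function $W$ has compact support in $(\Omega\setminus\{0\})\times(0,T)$. Hence $\iint\varphi\,(-\partial_t+A)W=0$.

If $j=1$, take $l_0=1$. The moment condition gives $B_0=0$ for $\xi\leq0$, and $B_0$ decays exponentially as $\xi\to+\infty$. Thus $(-\partial_t+A)W-Z_*be^{i\Theta}$ is supported in $\omega$ and is $O(1/\nu)$. This proves the claim.

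If $j\geq2$, then $\Re p_j>c$ on the compact range of $s$. By induction, each derivative of $B_l$ is $O(e^{-(c+\gamma_l)|\xi|})$ for some $\gamma_l>0$, uniformly in $\nu$. Consequently
$$\big|(-\partial_t+A)W-Z_*be^{ij\Theta}\big|\leq C\nu^{-l_0}e^{-c|\xi|}\leq C\nu^{-l_0}e^{-(1-|x|^2)_+/4t}.$$
We conclude by \eqref{w2}, with $l_0>N$.
\end{proof}

\subsection{Lower bound for the minimal norm}\label{s32}

Let $g$ be a finite sum as in Lemma~\ref{szego}(ii), and let $Z=\sum_YZ_YY$ be a finite sum of spherical harmonics. The function
$$\widetilde\varphi(x,t)=r^{1-n/2}\sum_Y\sum_lZ_Y\,a_l\,\Phi\Big(1,r,t+\frac{\theta_l}{\nu^2}\Big)Y(\hat x)$$
solves the uncontrolled equation in $\mathbb R^n$. Let $\beta\in C_c^\infty(\Omega)$ equal $1$ near $\overline{B_1}$, and let $\varphi_0=\beta\widetilde\varphi(\cdot,0)$. The Gaussian factor in $\Phi$ gives $[A,\beta]\widetilde\varphi=O(e^{-\gamma\nu})$ on $(0,T)$. Hence $\varphi-\beta\widetilde\varphi=O(e^{-\gamma\nu})$ in $C([0,T];L^2(\Omega))$.

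Since $\Psi(r,\kappa)<0$ for $r\neq r_*$, the function $\varphi(T)$ is exponentially small in $L^2$ outside any neighborhood of $\Sigma$. Near $\Sigma$ we apply \eqref{moment}, and find
\begin{equation}\label{num}
\nu^{3/2}\langle u_0,\varphi(T)\rangle=De^{-\tau}\int_{\mathbb S^{n-1}}Z_*Z\d\hat x+o(1).
\end{equation}

By \eqref{layer}, locally uniformly for $\xi\geq0$ and $0<s<\frac12$,
\begin{equation}\label{Pi}
\nu^{-1/2}\widetilde\varphi=Z\,\Pi_g+o(1),\qquad\Pi_g\triangleq c\sqrt{\frac2{\pi d}}\,\Re\big(e^{i\Theta-\bar p\xi}g(iy)\big).
\end{equation}
For $s>\frac12$, $\nu^{-1/2}\widetilde\varphi\to0$ locally uniformly by Lemma~\ref{bessel}(i).

To pass to the limit in $L^1$, note that
$$\nu^{-1/2}|\Phi(1,r,t)|\leq ce^{-c\xi}\sqrt\nu\,|J(\nu cr)|,\qquad r\geq1.$$
The measure $ce^{-c\xi}\d\xi\d s$ on $(0,\infty)\times(0,1)$ is finite. Since $\int J^2x^{-1}\d x\leq1/(2\nu)$,
$$\int_0^\infty\!\!\int_0^1\nu J(\nu cr)^2\,ce^{-c\xi}\d s\d\xi\leq\int_0^\infty e^{-\xi/2}\int_0^\infty\nu J(\nu cr)^2\frac{\mathrm ds}{2s}\d\xi\leq\frac12.$$
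By the Cauchy--Schwarz inequality, the regions where $\xi$ is large, or where $s$ is close to $0$ or $\frac12$, contribute arbitrarily little. The time shifts $\theta_l/\nu^2$ do not affect this.

On the remaining region, $|\cos|$ averages to $2/\pi$ because of the fast phase $\Theta$. Using $\mathrm dx\d t=\nu^{-2}r^{n-1}\d\xi\d s\d\hat x$ and \eqref{jac}, we obtain
\begin{equation}\label{den}
\nu^{3/2}\O_T(\varphi)\longrightarrow\frac18\Big(\frac2\pi\Big)^{3/2}\|Z\|_{L^1}\int_{\mathbb R}|g(iy)|w\d y.
\end{equation}
As $g\to g_*$, the last integral tends to $4\pi B_*$, so the right-hand side tends to $\sqrt{2/\pi}\,B_*\|Z\|_{L^1}$. We can choose $Z$ with $\int Z_*Z/\|Z\|_{L^1}$ arbitrarily close to $\|Z_*\|_\infty$. By \eqref{num}, \eqref{den} and Lemma~\ref{szego}(i),
$$\liminf\mathcal N(T)\geq C_*e^{-\tau}\|Z_*\|_\infty.$$

\subsection{Upper bound for the minimal norm}\label{s33}

Fix $\varepsilon\in(0,\frac12)$, and take $q$ from Lemma~\ref{szego}(iii). The errors $o(1)$ below are uniform in $\varphi$.

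\medskip\noindent\textbf{Step 1: Localization.} Let $v$ be the product of $u_0$ with a radial cut-off function that equals $1$ near $\Sigma$, chosen so that $v\in C_c^\infty(B_1\setminus\{0\})$. Theorem~\ref{obs}(b) gives $\langle u_0-v,\varphi(T)\rangle=o(1)\O_T$.

By smoothness, $\sum_Y\|v_Y\|_{C^1}\|Y\|_\infty<\infty$, and the part of $v$ with degrees $k>\nu^{1/4}$ has $L^2$ norm $O(\nu^{-l})$ for every $l$. That part is negligible by Theorem~\ref{obs}(a). Applying Lemma~\ref{repr} to the rest, we get
\begin{equation}\label{step1}
\langle u_0,\varphi(T)\rangle=\sum_{k\leq\nu^{1/4}}\int_0^T\langle\varphi_Y,[H,\chi]L_Y\rangle\d t+o(1)\O_T.
\end{equation}

\noindent\textbf{Step 2: Adding trajectories that end at zero.} The rational function $(q(\zeta)-1)/(\zeta_*-\zeta)$ vanishes at infinity, and its only pole is $-1$. It is therefore the Laplace transform of a function $h(\theta)$ that is a real polynomial times $e^{-\theta}$. Since $q(0)=0$, we have $\int_0^\infty h=-1/\zeta_*$. We extend $m_0$ and $m_1$ to negative arguments by
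$$m_i(-\theta)=\zeta_*h(\theta)\int_0^\infty m_i,\qquad\theta>0.$$
Then $\int_{\mathbb R}m_i=0$. On $\operatorname{supp}\chi$, the function $V(R,r,t)$ extends smoothly by zero to $t\leq0$. Let $\widetilde L_Y$ be given by \eqref{conv} with the integral taken over $\mathbb R$.

The difference $W=\widetilde L_Y-L_Y$ solves $\partial_tW=HW$ on $\operatorname{supp}\chi$ and vanishes at $t=0$. As in \eqref{pair},
$$\int_0^T\langle\varphi_Y,[H,\chi]W\rangle\d t=-\langle\varphi_Y(T),\chi W(T)\rangle.$$
For $0<t'\leq T$ and $r\in\operatorname{supp}\chi$, we have
$$E_T(r)^{-1}\big(|V|+\nu^{-1}|\partial_\rho V|\big)(R,r,t')\leq C\nu\,(|J|+|J'|)\Big(\frac{Rr}{2t'}\Big).$$
Take $t'=T-\theta/\nu^2$. If $\nu t'\geq0.52$, the Bessel functions are exponentially small. Otherwise $\theta\geq0.03\,\nu$, and $h(\theta)$ is exponentially small. Hence $|W(T)|\leq Ce^{-\gamma\nu}\|v_Y\|_\infty E_T$ on $\operatorname{supp}\chi$. By Lemma~\ref{weighted}, \eqref{step1} remains true with $\widetilde L_Y$ in place of $L_Y$.

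\medskip\noindent\textbf{Step 3: The control in the layer $\Gamma$.} Let $K_i(\theta)=\int_{-\infty}^\theta m_i$. By \eqref{decay} and the zero mean of $m_i$,
$$|K_i(\theta)|\leq C\nu^{-3/2}\|v_Y\|_\infty(1+|\theta|)^{-2}.$$
An integration by parts gives
\begin{equation}\label{ibp}
\widetilde L_Y=-\frac R\nu\int_{\mathbb R}\Big(K_1(\theta)\frac{\partial_tV}{\nu^2}-K_0(\theta)\frac{\partial_t\partial_\rho V}{\nu^3}\Big)\Big(R,r,t+\frac\theta{\nu^2}\Big)\d\theta.
\end{equation}
On $\Gamma$ we have $V=\nu c\,e^{-c\nu(R^2-r^2)/2}J(\nu crR)$, where $1\leq\nu(R^2-r^2)/2\leq3$. Also $\partial_t=-2\nu c^2\partial_c$. Therefore, for $i,l\leq1$ and all $t>0$,
$$\nu^{-\frac52-i-l}|\partial_t\partial_\rho^i\partial_r^lV|\leq C(1+c)^5e^{-c}\Big(\nu^{-1/2}+\sqrt\nu\sum_{j=1}^3|J^{(j)}(\nu crR)|\Big).$$
By Lemma~\ref{bessel}(ii), the right-hand side is uniformly bounded. Its supremum over $s\notin(\delta,\frac12-\delta)$ tends to $0$ when first $\nu\to\infty$ and then $\delta\to0$. By \eqref{ibp}, the same two statements hold for
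$$\big(\nu^2|\widetilde L_Y|+\nu|\partial_r\widetilde L_Y|\big)/\|v_Y\|_\infty.$$

For $s\in[\delta,\frac12-\delta]$, we insert \eqref{moment} and \eqref{layer} into \eqref{ibp}, use dominated convergence, and undo the integration by parts. The integral in $\theta$ produces
$$\int_0^\infty e^{-\zeta_*\theta-iy\theta}\d\theta+\int_0^\infty h(\theta)e^{iy\theta}\d\theta=\frac{q(-iy)}{\zeta_*+iy}=\frac{q(-iy)}{\sigma^2-\bar p^2}.$$
The two terms in \eqref{conv} together contribute the factor $\sigma+\bar p$. Thus
$$\nu^2\widetilde L_Y=v_Y(r_*)\Re\big(G\,e^{i\Theta+p\xi}\big)+o(1)\|v_Y\|_{C^1},$$
$$G\triangleq De^{-\tau}c\sqrt{\frac2{\pi d}}\;\frac{e^{3(\sigma-\bar p)}q(-iy)}{\sigma-\bar p},$$
and the formula may be differentiated once in $\xi$.

Define $b=-G(\chi_0''+2p\chi_0')e^{p\xi}$ for $s<\frac12$, and $b=0$ for $s\geq\frac12$. This function is continuous. It tends to $0$ as $s\to0$, and also as $s\to\frac12$ because $q(0)=0$. We conclude that
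$$[H,\chi]\widetilde L_Y=v_Y(r_*)\Re(be^{i\Theta})+o(1)\|v_Y\|_{C^1}\quad\text{uniformly on }\Gamma\times(0,T).$$
Since $\sum_Yv_Y(r_*)Y=Z_*$, summation over $Y$ yields
\begin{equation}\label{step3}
\langle u_0,\varphi(T)\rangle=\int_0^T\!\!\int_\omega Z_*\Re(be^{i\Theta})\,\varphi\d x\d t+o(1)\O_T.
\end{equation}
Moreover $\int be^{-p\xi}\d\xi=2pG$. By Lemma~\ref{szego}(i) and (iii),
\begin{equation}\label{amp}
\frac{\pi c}4|2pG|=\sqrt{\frac\pi2}\,De^{-\tau}\frac{|q(iy)|}{\Lambda(y)}\leq(1+\varepsilon)C_*e^{-\tau}.
\end{equation}

\noindent\textbf{Step 4: Passing to a square wave.} We make three choices. First, take $\beta_1\in C_c(0,\frac12)$ with $0\leq\beta_1\leq1$ and $|(1-\beta_1(s))b|\leq\varepsilon$. Next, take $\beta_2\in C_c(0,\infty)$ with $0\leq\beta_2\leq1$ and
$$c\int\beta_2(\xi)e^{-c\xi}\d\xi\geq1-\varepsilon\qquad\text{for }s\in\operatorname{supp}\beta_1.$$
Finally, let $\mathcal F(\lambda)=\sum_{j=1}^{j_0}e_j\cos j\lambda$ be a Fej\'er mean of $\sgn\cos\lambda$, with $|\mathcal F|\leq1$ and $e_1\geq(1-\varepsilon)4/\pi$. Set
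$$\ell(s)=\frac{2pG\,\beta_1}{e_1\int\beta_2e^{-c\xi}\d\xi},\qquad f_0=\beta_2(\xi)\,|\ell|\,\mathcal F(\Theta+\xi d+\arg\ell).$$
By \eqref{amp}, $|f_0|\leq(1+\varepsilon)(1-\varepsilon)^{-2}C_*e^{-\tau}$.

The coefficient of $e^{i\Theta}$ in $f_0=\Re\sum_jb_je^{ij\Theta}$ is $b_1=e_1\beta_2\ell e^{i\xi d}$. It has the same moment against $e^{-p\xi}$ as $\beta_1b$. So Lemma~\ref{harm} applies to $b_1-\beta_1b$ with $j=1$, and to each $b_j$ with $j\geq2$. With \eqref{step3}, we obtain
$$|\langle u_0,\varphi(T)\rangle|\leq\big(\|Z_*\|_\infty(\|f_0\|_\infty+\varepsilon)+o(1)\big)\O_T.$$
Letting $\nu\to\infty$ and then $\varepsilon\to0$ completes the proof of Proposition~\ref{norm}.\qed

\subsection{The optimal time and the bang-bang profile}\label{s34}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
A state that has reached zero stays there when the control is switched off. Hence $\mathcal N(T)\leq M$ implies $T^*\leq T$, and $\mathcal N(T)>M$ implies $T^*\geq T$.

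For (i), let $\tau_*=\log(C_*\|Z_*\|_\infty/M)$. Proposition~\ref{norm} with $\tau=\tau_*\pm\varepsilon$, for arbitrary $\varepsilon>0$, gives \eqref{expansion}.

For (ii), Theorem~\ref{obs}(a) and \eqref{basic} give $\mathcal N(\kappa/\nu+t)\leq C\nu^Ne^{-\gamma\nu^2t}\|u_0\|_{L^2}$. This is at most $M$ when $t$ is a large multiple of $\nu^{-2}\log\nu$.

For (iii), Theorem~\ref{obs}(b) gives $\mathcal N((\kappa-\delta)/\nu)\to0$ for some $\delta>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{profile}}]
By Theorem~\ref{main}(i), $T=T^*$ has the form \eqref{window} with $\tau\to\tau_*$. Take the solution $\varphi$ of Subsection~\ref{s32} with $Z=1$, and write $\widetilde f(x,t)=f^*(x,T^*-t)$. By \eqref{dual},
$$\int_0^{T^*}\!\!\int_\omega\big(M|\varphi|+\widetilde f\varphi\big)\d x\d t=M\O_{T^*}-\langle u_0,\varphi(T^*)\rangle.$$
Since $Z_*$ is a positive constant, $De^{-\tau_*}Z_*=M\sqrt{2/\pi}\,B_*$. By \eqref{num} and \eqref{den}, the right-hand side multiplied by $\nu^{3/2}$ has a limit that is at most $C\|g-g_*\|_{L^1(w)}$.

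The integrand on the left is non-negative. We restrict it to a compact set $\mathcal K$ of the variables $(\xi,s,\hat x)$, use \eqref{Pi}, and let $g\to g_*$ after $\nu\to\infty$. This gives
$$\int_{\mathcal K}|\Pi_{g_*}|\,\big|\widetilde f+M\sgn\Pi_{g_*}\big|=\int_{\mathcal K}\big(M|\Pi_{g_*}|+\widetilde f\,\Pi_{g_*}\big)\longrightarrow0.$$
The function $\log|g_*(iy)|$ is smooth for $y>0$, so $g_*(iy)$ is continuous and non-zero there. Let $\phi(s)$ be a continuous determination of $\arg g_*(iy)$. Then $\Pi_{g_*}$ is $\cos(\Theta+\xi d+\phi)$ times a positive continuous function that does not depend on $\nu$.

Since $d>0$, the subset of $\mathcal K$ where this cosine is less than $\varepsilon$ in modulus has measure $O(\varepsilon)$, uniformly in $\nu$. Hence $\widetilde f+M\sgn\Pi_{g_*}\to0$ in $L^1(\mathcal K)$. Finally, $\Theta+\xi d=\Theta_\nu(r/2\nu t)+O(1/\nu)$ on $\mathcal K$, and the theorem follows.
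\end{proof}

\section{Conclusion}\label{sec4}

For controls acting on the whole complement of a ball centered at the pole, we have found the optimal time up to $o(|\mu|^{-1})$ as $\mu\to-\infty$, provided that the initial state is smooth near the sphere $\Sigma$ and not identically zero on it. When the state is a positive constant on $\Sigma$, we have also found the limiting sign of the optimal control in the boundary layer. Several questions remain.
\begin{itemize}
\item For smaller control regions, we only prove that \eqref{expansion} is a lower bound. The leading constant for a non-spherical uncontrolled set is not determined here.
\item If $u_0$ vanishes near $\Sigma$, we show that the leading constant drops, but we do not compute it. The function $\Psi$ suggests that it depends on the radii met by the support of $u_0$.
\item Theorem~\ref{profile} is a convergence in measure inside the layer. It does not count the switchings of $f^*$, and it does not describe $f^*$ elsewhere.
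\end{itemize}

\section*{Appendix. Proofs of Lemmas~\ref{bessel} and~\ref{szego}}

\begin{proof}[\textbf{Proof of Lemma~\ref{bessel}}]
Let $\mathcal E(x)=x^2J_\nu'^2+(x^2-\nu^2)J_\nu^2$. Bessel's equation gives $\mathcal E'=2xJ_\nu^2$, and $\mathcal E(0)=0$. Thus $\mathcal E\geq0$, which is the lower bound in (i). The upper bound follows from $xJ_\nu'=\nu J_\nu-xJ_{\nu+1}$. Integrating the lower bound from $\nu z$ to $\nu$, and using $|J_\nu|\leq1$, gives Kapteyn's inequality $|J_\nu(\nu z)|\leq e^{-\nu I(z)}$.

For (ii), the recurrence for $J_\nu'$ reduces the claim to $l=1$. The function $xJ_\nu'$ is positive and increasing on $(0,\nu]$, and $(xJ_\nu')^2\leq\mathcal E$ on $[\nu,\infty)$. So, for fixed $z>1$ and $x\leq\nu z$, \eqref{debye} gives
$$(xJ_\nu'(x))^2\leq\mathcal E(\nu z)=\Big(\frac2\pi+o(1)\Big)\nu\sqrt{z^2-1}.$$
For $x\leq\nu/4$, $J_\nu'$ is exponentially small by the recurrence and (i). This proves the limit in (ii), and the uniform bound for $x\leq2\nu$. For $x\geq2\nu$, the quotient $\mathcal E/(x^2-\nu^2)$ is non-increasing, since its derivative is $-2x^3J_\nu'^2/(x^2-\nu^2)^2$. Hence $J_\nu'^2\leq\mathcal E(2\nu)/(3\nu^2)\leq C/\nu$ there.
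\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{szego}}]
For an outer function $F$ in the right half-plane, $\G(|F(i\,\cdot)|)=|F(\zeta_*)|$; see \cite[Chapter II]{Ga}. We apply this to $\zeta$, $1+\zeta$, $\zeta_*+\zeta$, $\sigma+\sqrt{1+\zeta}$ and $e^{\sqrt{1+\zeta}}$. Using also $|\sigma-p||\sigma+p|=|\zeta_*+iy|$, we get
$$\G(P)=\frac1{4\pi\zeta_*},\quad\G(|p|)=\sigma,\quad\G(|\sigma-p|)=\frac{\zeta_*}\sigma,\quad\G(e^c)=e^\sigma.$$
In particular, $g_*(\zeta_*)=1$ and $\G(\Lambda)=B_*$.

(i) We have $w=|y/2|^{1/2}c^{-5/2}|1+iy|^{-1}$ and $2c^2=1+\sqrt{1+y^2}$. Therefore
$$B_*=\frac{\G(c)^{-5/2}}{\sqrt2\,r_*\cosh^2\alpha_*}.$$
The substitution $y=\zeta_*\tan\lambda$ and the identity $\int_0^{\pi/2}\log(2\cos\lambda)\d\lambda=0$ give
$$\log\G(c)=\frac1\pi\int_0^{\pi/2}\log\Big(\cos\lambda+\sqrt{\cos^2\lambda+\zeta_*^2\sin^2\lambda}\Big)\d\lambda.$$
Since $r_*\cosh\alpha_*=2\kappa$, this proves (i).

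(ii) Let $o_K$ be the outer function with modulus $\min(1,K/|g_*|)$ that is positive on $\mathbb R^+$. As $K\to\infty$, $o_K(\zeta_*)\to1$, and so $o_K\to1$ in $L^2(P\d y)$. Hence the bounded functions $g_*o_K$ tend to $g_*$ in $L^1(w\d y)$ and at $\zeta_*$.

Map the half-plane onto the unit disc by $z=(1-\zeta)/(1+\zeta)$. By Fej\'er's theorem, $g_*o_K$ is a bounded limit of real polynomials in $(1+\zeta)^{-1}$, with convergence a.e.\ on the boundary and at $\zeta_*$. Furthermore, $1=\lim_{\theta\to0^+}e^{-\theta\zeta}$, and $(1+\zeta)^{-1}=\int_0^\infty e^{-\theta(1+\zeta)}\d\theta$ is a bounded pointwise limit of its finite Riemann sums. Taking products, each of these polynomials is a bounded pointwise limit of real exponential sums. Since $w$ is integrable, (ii) follows after dividing by $g(\zeta_*)$.

(iii) The even function $\Lambda_1=\Lambda|1+iy|/|y|$ is positive and continuous for $y\neq0$, and it tends to $+\infty$ at $0$ and at infinity. So $\log\min(\Lambda_1,K)$ is continuous and even on the unit circle. Approximate it uniformly by the real part of a real polynomial in $z$. Then approximate the exponential of that polynomial, uniformly on the closed disc, by a Taylor polynomial $q_1$. For any $\varepsilon'>0$, taking $K$ large, we obtain
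$$|q_1|\leq(1+\varepsilon')\Lambda_1\ \text{ on }i\mathbb R,\qquad q_1(\zeta_*)\geq(1-\varepsilon')\G(\Lambda_1)=(1-\varepsilon')\frac{1+\zeta_*}{\zeta_*}B_*.$$
The function $\zeta q_1/(1+\zeta)$, divided by its value at $\zeta_*$, has the required properties when $\varepsilon'$ is small.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014), 2433--2475.

\bibitem{BHV} U. Biccari, V. Hern\'andez-Santamar\'ia and J. Vancostenoble, Existence and cost of boundary controls for a degenerate/singular parabolic equation, arXiv:2001.11403.

\bibitem{CG} J.-M. Coron and S. Guerrero, Singular optimal control: a linear 1-D parabolic-hyperbolic example, Asymptot. Anal. 44 (2005), 237--257.

\bibitem{DE} J. Dard\'e and S. Ervedoza, On the cost of observability in small times for the one-dimensional heat equation, Anal. PDE 12 (2019), 1455--1488.

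\bibitem{E} S. Ervedoza, Control and stabilization properties for a singular heat equation with an inverse-square potential, Comm. Partial Differential Equations 33 (2008), 1996--2019.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, The cost of approximate controllability for heat equations: the linear case, Adv. Differential Equations 5 (2000), 465--514.

\bibitem{Ga} J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.

\bibitem{G} O. Glass, On the cost of reaching an attainable state for the boundary-controlled 1-D heat equation, arXiv:2609.08842.

\bibitem{KL} K. Koike and V. Laheurte, Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$, arXiv:2609.35355.

\bibitem{LL} C. Laurent and M. L\'eautaud, On uniform controllability of 1D transport equations in the vanishing viscosity limit, C. R. Math. 361 (2023), 265--312.

\bibitem{LWZ} L. Lu, K. Wu and C. Zhang, Time optimal control for the heat equation with inverse-square potentials, arXiv:2609.29059.

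\bibitem{MV} P. Martinez and J. Vancostenoble, The cost of boundary controllability for a parabolic equation with inverse square potential, Evol. Equ. Control Theory 8 (2019), 397--422.

\bibitem{DLMF} F. W. J. Olver et al.\ (eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.

\bibitem{VZ} J. Vancostenoble and E. Zuazua, Null controllability for the heat equation with singular inverse-square potentials, J. Funct. Anal. 254 (2008), 1864--1902.

\bibitem{V} R. Vanlaere, Minimal time of null-controllability of the multi-dimensional singular Grushin equation, arXiv:2611.19661.

\bibitem{WWXZ} G. Wang, L. Wang, Y. Xu and Y. Zhang, Time Optimal Control of Evolution Equations, Birkh\"auser, 2018.

\bibitem{W} G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
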